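# Sharp Activation Order Thresholds for Learned Sparse Grid Quadrature Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning to integrate applies a sparse grid rule to the composition of a quantity of interest with a learned flow. Gottschalk, Partow and Riedlinger proved consistency on the unit cube, with quadrature exponent $(s-1)/d$ for $\mathrm{ReLU}^s$ neural ODEs. They asked for a sharper exponent and for an extension to Gaussian sources. We determine how far both can go for a fixed network, with $d,s\ge2$ and a quantity of interest having $s+1$ bounded derivatives.

On the cube, the exact worst-case exponent is $(s+1)/d$. For a Gaussian source we study the Gauss–Hermite sparse grid with linear growth, the rule for which the method was proposed. It converges for all flows of compactly supported $\mathrm{ReLU}^s$ vector fields if and only if $s>(3d-5)/2$. Otherwise it fails even for a flow with zero learning error.

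The worst-case error of this rule on $C^k$ at level $q$ has order at least $q^{(3d-3-2k)/4}$, and exactly this order if $k\ge d$. Hence the rule converges on all compactly supported $C^k$ functions if and only if $k\ge3(d-1)/2$. For $d\ge4$ its values on $\max(x_1+x_2+x_3+x_4,0)$ are unbounded.

## 1 Introduction

Sparse grids are available for a few product measures, whereas the input distribution of a simulation is often known only through samples. *Learning to integrate* (LtI), due to Ernst, Gottschalk, Kowalewitz and Krüger [1], learns a map $\Phi$ that carries a product source to the data distribution. The expectation of a quantity of interest $f$ is then approximated by applying a sparse grid rule to $f\circ\Phi$. Related transported rules appear in [2, 3].

Building on the learning theory of [4], Gottschalk, Partow and Riedlinger [5] proved that LtI is consistent on $[0,1]^d$. They use Clenshaw–Curtis sparse grids and neural ODEs with activation $y_+^s=\max(y,0)^s$. Every $s\ge2$ is admissible in every dimension, given enough smoothness of the density. With $m$ nodes their quadrature error is $m^{-(s-1)/d}$, up to logarithms.

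They leave two questions open. Their experiments with fixed networks converge faster than predicted, and they suggest the exponent $s/d$ [5, Section 7.4]. They also ask for an extension to the Gaussian source used in [1] [5, Section 8]. We give upper and lower bounds for both questions.

In the *cube regime*, every fixed $\mathrm{ReLU}^s$ flow achieves the exponent $(s+1)/d$ for $f\in C^{s+1}$. Some flows achieve no more, even for $f\in C^\infty$ (Theorem 5.1).

In the *Gaussian regime*, the rule of [1] uses $n$ Gauss–Hermite nodes on univariate level $n$, as in [6]. Here convergence itself requires smoothness proportional to the dimension.

- The rule converges on all compactly supported $C^k$ functions exactly when $k\ge3(d-1)/2$ (Theorem 6.5).
- For $s\ge2$ and $f\in C^{s+1}$, it converges for all flows of compactly supported $\mathrm{ReLU}^s$ fields exactly when $s>(3d-5)/2$ (Theorem 6.6). In the dimensions $9$ and $25$ of [1], this means $s\ge12$ and $s\ge36$.
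- A single ReLU neuron can make the rule diverge when $d\ge4$ (Theorem 6.7).

The reason is geometric. The $n$-point Gauss–Hermite rule confuses frequencies near $2\sqrt n$ with frequency zero. Smolyak's constraint $n_1+\dots+n_d=q$ places these aliases on a sphere of radius $2\sqrt q$. They carry the sign $(-1)^{n_1+\dots+n_d}$, so the alternating coefficients of the combination formula make them add up. Pinsky's phenomenon for spherical Fourier inversion [7] is a close analogue.

The closest earlier bounds are those of Kazashi, Suzuki and Goda [8, 9]. They show that Gauss–Hermite rules and their sparse grids attain only half the optimal order in Gaussian Sobolev spaces. Their sparse grid lower bounds tend to zero, and their upper bounds concern mixed smoothness and geometric growth. Divergence on *some continuous* function follows from unbounded sums of absolute weights [10], but this does not tell how much smoothness restores convergence. Our use of aliasing follows the univariate analyses in [11, 12].

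Sections 2 and 3 fix the setting and the rules, and Section 4 studies the regularity of the flows. Sections 5 and 6 treat the two regimes. Section 7 gives a small illustration and Section 8 discusses what remains open. Two technical lemmas are proved in the appendices.

## 2 Learning to Integrate with $\mathrm{ReLU}^s$ Flows

### 2.1 Notation

Throughout, $d\ge2$, and $k,s$ are integers. The space $C^k$ consists of functions with bounded continuous derivatives up to total order $k$. We write $|n|$ for the sum of a multi-index, $|x|$ for the Euclidean norm of a vector, and $\langle x\rangle=1+|x|$. The symbol $I$ denotes integration against the source, in any number of variables.

We fix an even smooth function $\eta:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Constants in $\lesssim$ and $O(\cdot)$ never depend on the quadrature level.

### 2.2 Flows

Let $s\ge2$. An *$s$-flow* is the time-one map $\Phi$ of a vector field
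$$v(x,t)=\chi(x)\odot v_{\rm NN}(x,t),$$
where $v_{\rm NN}$ is a feedforward network with activation $\sigma(y)=y_+^s$, and $\odot$ is the coordinatewise product.

- In the cube regime the source is uniform on $[0,1]^d$, and $\chi_l(x)=x_l(1-x_l)$ as in [5].
- In the Gaussian regime the source is the standard normal measure $\gamma$, and $\chi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$ is arbitrary. The cut-off ensures that the flow exists.

We have $y^s=\sigma(y)+(-1)^s\sigma(-y)$, and the translates of $y^s$ span a space containing $y$ and $y^2$. Network functions are therefore closed under sums, products and composition with $\sigma$, and they include all polynomials; cf. [13].

The LtI error for a target $\mu$ is the sum of the learning error $I(f\circ\Phi)-\int f\,d\mu$ and the quadrature error of $f\circ\Phi$. We study the latter for a fixed flow.

## 3 Sparse Grid Quadrature

For univariate rules $Q_1,Q_2,\dots$, put $Q_0=0$ and $\Delta_n=Q_n-Q_{n-1}$. The Smolyak rule of level $q\ge d$ is
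$$\mathcal S_q=\sum_{n\in\mathbb N^d,\ |n|\le q}\Delta_{n_1}\otimes\dots\otimes\Delta_{n_d}.$$
For $p\ge1$ and $g\in C^{p+1}$ we use the norm
$$\|g\|_{V^p}=\|g\|_{C^p}+\max_i\ \sup_{x_{-i}}\int|\partial_i^{p+1}g|\,dx_i ,$$
where $x_{-i}$ collects the variables other than $x_i$.

### 3.1 Clenshaw–Curtis Rules

On $[0,1]$ write $x=(1-\cos\theta)/2$. Here $Q_1$ is the midpoint rule. For $n\ge2$, the rule $Q_n$ has nodes $\theta_j=\pi j/2^{n-1}$, $0\le j\le 2^{n-1}$, and positive weights
$$w_j=\pi2^{-n}\sin\theta_j+O(4^{-n}).\tag{3.1}$$
This follows by comparing the explicit weight formula [14] with the Fourier series of $|\sin\theta|$. We write $E_q^{\rm CC}=\mathcal S_q-I$. The number of nodes is $m\asymp2^qq^{d-1}$.

**Lemma 3.1 (Error bound on the cube).** *For $p\ge1$,*
$$|\Delta_{n_1}\otimes\dots\otimes\Delta_{n_d}\,g|\lesssim2^{-(p+1)\max_l n_l}\|g\|_{V^p},\qquad |E^{\rm CC}_qg|\lesssim2^{-(p+1)q/d}\|g\|_{V^p}.$$

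*Proof.* For univariate $h$, the $j$-th Chebyshev coefficient is $O(j^{-p-1}\|h\|_{V^p})$, and the $N$-point Clenshaw–Curtis error is $O(N^{-p-1}\|h\|_{V^p})$ [12]. Use this in a coordinate with largest $n_l$, and use $|\Delta_nh|\le2\|h\|_\infty$ in the others. This gives the first bound.

The series over all $n$ thus converges absolutely, with sum $Ig$. At most $d(dt-q)^{d-1}$ indices satisfy $|n|>q$ and $\max n_l=t$. Summing over $t>q/d$ gives the second bound. ∎

### 3.2 Gauss–Hermite Rules

In the Gaussian regime, $Q_n=G_n$ is the $n$-point Gauss rule for $\gamma$. We write
$$\mathcal E_n=G_n-I,\qquad E_q=\mathcal S_q-I,\qquad \nu=\sqrt{n+\tfrac12},\qquad R=\sqrt q .$$

**Lemma 3.2 (Aliasing; proof in Appendix A).**

*(i) We have $G_n(e^{x^2/4})\le\sqrt2$. All weights of $G_n$ are $O(n^{-1/2})$, and $|\mathcal E_nh|\lesssim n^{-1/2}\|h'\|_{L^1}$.*

*(ii) Let $0<\delta<1$ and $A\ge1$. There is a polynomial $P$ with $P(x,0,z)=1$ such that, uniformly for $\Lambda>0$ and $|\xi|\le\Lambda\le n^{1-\delta}$,*
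$$\mathcal E_n(e^{\mathrm i\xi x})=\sum_{j\ne0}(-1)^{j(n+1)}\eta\Big(\frac{j\nu}{\Lambda}\Big)\int e^{\mathrm i(\xi+2j\nu)x}P\Big(x,\frac j\nu,\frac1{\nu^2}\Big)\,d\gamma(x)+O(n^{-A}).\tag{3.2}$$

## 4 Regularity of the Transport

### 4.1 Two Additional Derivatives Along Lines

An $s$-flow need not belong to $C^s$. Along lines, however, it has two more derivatives than the $s-1$ used in [5], the last one being a measure. The argument is related to the fact that taking positive parts preserves functions whose derivative has bounded variation [15].

**Proposition 4.1 (Regularity of $s$-flows).** *Let $\Phi$ be an $s$-flow and $f\in C^{s+1}$. Then $f\circ\Phi-f$ is a uniform limit of functions $g_\varepsilon\in C^{s+1}$ with $\|g_\varepsilon\|_{V^s}\le C\|f\|_{C^{s+1}}$. The constant depends only on $d$, $s$, $\chi$, the size of the network and a bound on its parameters.*

*Proof.* Replace $\sigma$ by $\sigma_\varepsilon=\sigma*\rho_\varepsilon$, where $\rho_\varepsilon$ is a nonnegative mollifier. Work on the cube, or on a ball containing $\operatorname{supp}\chi$. The resulting flows $\Phi^\varepsilon_t$ preserve this set and converge uniformly to the original flow. The derivatives of $\sigma_\varepsilon$ up to order $s$ are locally bounded, uniformly in $\varepsilon$. By Gronwall's inequality, the $\Phi_t^\varepsilon$ are bounded in $C^s$.

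Let $z$ be a smooth function on a bounded interval with $\|z\|_{C^s}\lesssim1$. Then
$$(\sigma_\varepsilon\circ z)^{(s+1)}=\sigma_\varepsilon'(z)z^{(s+1)}+s!\,\rho_\varepsilon(z)(z')^{s+1}+O(1).$$
Let $H_\varepsilon$ be the primitive of $\rho_\varepsilon$ with values in $[0,1]$. Integration by parts gives
$$\int\rho_\varepsilon(z)(z')^2=\int (H_\varepsilon\circ z)'\,z'\le2\|z'\|_\infty+\int|z''|\lesssim1 .$$
Hence $\|(\sigma_\varepsilon\circ z)^{(s+1)}\|_{L^1}\lesssim1+\|z^{(s+1)}\|_{L^1}$.

Now let $y_t$ be the restriction of $\Phi_t^\varepsilon$ to an axis-parallel segment. Induction over the layers yields
$$\|(v^\varepsilon(y_t,t))^{(s+1)}\|_{L^1}\lesssim1+\|y_t^{(s+1)}\|_{L^1}.$$
Since $\partial_ty_t=v^\varepsilon(y_t,t)$, Gronwall's inequality bounds $\|y_1^{(s+1)}\|_{L^1}$. The chain rule gives the claim for $g_\varepsilon=f\circ\Phi_1^\varepsilon-f$. ∎

### 4.2 Flows with a Prescribed Kink

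Let $Y$ be a polynomial vector field, and let $P_b$ be a polynomial depending smoothly on a parameter $b$. Let $\Phi_b$ be the time-one map of $(P_b)_+^sY$, and let $\Psi_t$ be the flow of the smooth field $P_b^sY$. In our examples both exist globally.

The function $t\mapsto P_b(\Psi_tx)$ solves a linear homogeneous equation. Thus $P_b\circ\Psi_t=\kappa_tP_b$, where $\kappa_t$ is smooth, positive, and equal to $1$ on $\{P_b=0\}$. The map $\Phi_b$ equals $\Psi_1$ on $\{P_b>0\}$ and the identity elsewhere. For smooth $f$, therefore,
$$f\circ\Phi_b-f=(P_b)_+^s\int_0^1\kappa_t^s\,(Y\cdot\nabla f)\circ\Psi_t\,dt .\tag{4.1}$$
The integral is smooth in $(x,b)$ and equals $Y\cdot\nabla f$ on $\{P_b=0\}$.

The next lemma converts a large error on waves into a large error on a single kink.

**Lemma 4.2 (From waves to kinks).** *Let $B$ be an open interval, $\psi$ a smooth real function on an open set $U$, and $K\subset U$ compact. Let $\Gamma\in C^\infty(U\times B)$ be supported in $K\times B$, and put $g_b=\Gamma(\cdot,b)(b-\psi)_+^s$. Let $\mu_n$ be finite signed measures and $\lambda_n\to\infty$. Assume the following.*

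*(a) For some $k$, $|\mu_n(h)|\lesssim\lambda_n^{-k}\|h\|_{C^k}$ for all $h$ supported in $K$.*

*(b) There is a continuous real function $c$ without zeros on $B$ such that, for every $\phi\in C_c^\infty(B)$,*
$$\big|\mu_n\big(\phi(\psi)\Gamma(\cdot,\psi)e^{\mathrm i\lambda_n\psi}\big)\big|\to\Big|\int\phi c\,db\Big|.$$

*Then $\limsup_n\lambda_n^{s+1}|\mu_n(g_b)|>0$ for all $b\in B$ outside a meagre set.*

*Proof.* We have $\int\phi(b)e^{\mathrm i\lambda b}g_b\,db=\lambda^{-s-1}a_\lambda e^{\mathrm i\lambda\psi}$ with
$$a_\lambda=\lambda^{s+1}\int_0^\infty\phi(\psi+t)\Gamma(\cdot,\psi+t)\,t^se^{\mathrm i\lambda t}\,dt .$$
Integration by parts shows that $a_\lambda\to s!\,\mathrm i^{s+1}\phi(\psi)\Gamma(\cdot,\psi)$ in $C^k$. By (a) we may replace $a_\lambda$ by this limit, and (b) gives
$$\lambda_n^{s+1}\Big|\int\phi(b)e^{\mathrm i\lambda_nb}\mu_n(g_b)\,db\Big|\to s!\,\Big|\int\phi c\,db\Big| .$$

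Take $\phi\ge0$ supported in an arbitrary subinterval. For all large $n$, this subinterval contains a point $b$ with $\lambda_n^{s+1}|\mu_n(g_b)|>|c(b)|/2$. So for each $n_0$, the set of $b$ satisfying this inequality for some $n\ge n_0$ is open and dense. Intersect these sets over $n_0$. ∎

## 5 The Exact Rate in the Cube Regime

**Theorem 5.1 (Exact exponent on the cube).** *Let $d,s\ge2$.*

*(i) For every $s$-flow $\Phi$ on the cube and every $f\in C^{s+1}$,*
$$|E_q^{\rm CC}(f\circ\Phi)|\le C\|f\|_{C^{s+1}}\,2^{-(s+1)q/d}\asymp \|f\|_{C^{s+1}}\,m^{-(s+1)/d}(\log m)^{(d-1)(s+1)/d}.$$
*The constant depends only on $d$, $s$, the size of the network and a bound on its parameters.*

*(ii) There are an $s$-flow $\Phi$ and $f\in C^\infty$ with $\limsup_q2^{(s+1)q/d}|E^{\rm CC}_q(f\circ\Phi)|>0$.*

*Proof.* Part (i) follows from Lemma 3.1 and Proposition 4.1. We prove (ii).

*Step 1: the network.* Write $x_l=(1-\cos\theta_l)/2$ and $\psi=\theta_1+\dots+\theta_d$. Put
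$$P_b=\prod_{\epsilon\in\{\pm1\}^d,\ \epsilon_1=1}\big(\cos(\epsilon\cdot\theta)-\cos b\big).$$
This trigonometric polynomial is even in each $\theta_l$, so it is a polynomial in $x$. Let $x^0$ correspond to $\theta=(1/d,\dots,1/d)$. For $(x,b)$ near $(x^0,1)$ we have $P_b=(b-\psi)\,p(x,b)$ with $p$ smooth and positive.

Take $Y=x_1(1-x_1)e_1$, so that $\Phi_b$ is an $s$-flow. Take $f=(\psi-1)f_0$, where $f_0\ge0$ is a smooth bump at $x^0$. The point $x^0$ is an equilibrium for $b=1$. If $f_0$ has small support and $b$ is close to $1$, the integral in (4.1) is therefore supported near $x^0$. Hence
$$f\circ\Phi_b-f=\Gamma(\cdot,b)(b-\psi)_+^s$$
as in Lemma 4.2. On $\{\psi=1\}$, the function $\Gamma(\cdot,1)=p^sx_1(1-x_1)f_0\,\partial_1\psi$ is nonnegative and not identically zero.

*Step 2: waves.* Let $a\in C_c^\infty((0,1)^d)$ and $\lambda=2^{\ell-1}$. Fix $t\in\mathbb Z^d$ and let $\ell\to\infty$. By (3.1), the quantity $\bigotimes_lQ_{\ell+t_l}(ae^{\mathrm i\lambda\psi})$ is, up to $o(1)$, a Riemann sum for $\int a\,dx$ twisted by the periodic character $\prod_l\exp(\mathrm i\pi j_l2^{-t_l})$. It tends to $\int a\,dx$ if all $t_l<0$, and to $0$ otherwise.

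Taking differences, $\bigotimes_l\Delta_{\ell+t_l}(ae^{\mathrm i\lambda\psi})$ tends to $(-1)^d\int a\,dx$ for $t=0$, and to $0$ for $t\ne0$. By Lemma 3.1 it is $O(2^{-(s+1)\max t_l})$, which is summable over $\sum_lt_l\ge0$. Dominated convergence gives
$$\big|E^{\rm CC}_{d\ell-1}(ae^{\mathrm i\lambda\psi})\big|\to\Big|\int a\,dx\Big| .$$

*Step 3: conclusion.* Apply Lemma 4.2 with $\mu_\ell=E^{\rm CC}_{d\ell-1}$. Condition (a) holds with $k=s+1$ by Lemma 3.1. By the coarea formula, (b) holds with
$$c(b)=\int_{\{\psi=b\}}\Gamma(x,b)|\nabla\psi|^{-1}dS,$$
which is positive near $b=1$. Finally, $E^{\rm CC}_qf=O(2^{-(s+2)q/d})$ because $f$ is smooth. ∎

**Remark 5.2 (Comparison with the earlier bound).** For fixed networks, the guaranteed rate beats the Monte Carlo rate as soon as $s+1>d/2$; the condition in [5] is $s-1>d/2$. The bound of [5] needs only $f\in C^{s-1}$, and its constant is uniform over a growing hypothesis class. Our constant depends on the size of the network.

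## 6 Convergence and Divergence in the Gaussian Regime

We call a quantity *negligible* if it is $O(R^{-A})$ for an exponent $A$ that can be chosen as large as we wish.

### 6.1 Error Decomposition

As formal power series,
$$\sum_q\mathcal S_qz^q=\frac1{1-z}\Big(zI+(1-z)\sum_{n\ge1}\mathcal E_nz^n\Big)^{\otimes d}.\tag{6.1}$$
Comparing coefficients gives
$$E_q=\sum_{\emptyset\ne u\subset\{1,\dots,d\}}\ \sum_{t=0}^{|u|-1}(-1)^t\binom{|u|-1}{t}T_{u,\,q-d+|u|-t},\tag{6.2}$$
where
$$T_{u,N}=\sum_{n\in\mathbb N^u,\ |n|=N}\ \bigotimes_{l\in u}\mathcal E_{n_l}\otimes\bigotimes_{l\notin u}I .$$
Only $q-d<N\le q$ occurs. In particular, $|E_qg|\lesssim q^{d-1}\|g\|_\infty$.

The substitution $\nu_l=\sqrt{n_l+1/2}$ turns the index simplex into a sphere. Let $\varrho^2=N+r/2$, and let $S_+^{r-1}$ be the positive part of the unit sphere. Integrating over real $n_l>-1/2$,
$$\int_{n_1+\dots+n_r=N}F(\nu)\,dn_1\cdots dn_{r-1}=2^{r-1}\varrho^{2r-2}\int_{S_+^{r-1}}F(\varrho\omega)\,\omega_1\cdots\omega_r\,dS(\omega).\tag{6.3}$$

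### 6.2 Upper Bounds

Fix $0<\delta\le1/(4d)$ and put $\Lambda_0=R/(4d)$. For $\Lambda_0\le\Lambda\le R^{3/2-2\delta}$ write
$$J=\Lambda/\Lambda_0,\qquad M=\Lambda R^\delta\le R^{3/2}.$$

**Lemma 6.1 (Kernel bound; proof in Appendix B).** *Let $1\le r\le d$, $q/2\le N\le q$ and $A\ge1$. For large $q$ there is a function $K$ on $\mathbb R^r$ such that, for $\xi\in[-\Lambda,\Lambda]^r$,*
$$\sum_{n\in\mathbb N^r,\ |n|=N}\ \prod_{l=1}^r\big(1-\eta(\nu_l^2/M)\big)\mathcal E_{n_l}(e^{\mathrm i\xi_lx})=\int e^{\mathrm i\xi\cdot x}K(x)\,dx+O(R^{-A}).$$
*For each $i$, it satisfies*
$$\|K\|_{L^1}\lesssim R^{3(r-1)/2}J^{(r+1)/2},\qquad\int\sup_{x_i}|K|\,dx_{-i}\lesssim R^{3(r-1)/2}(J\log R)^r .$$

**Proposition 6.2 (Upper bounds).** *For $k\ge d$, $s\ge d$ and $\varepsilon>0$,*
$$|E_qg|\lesssim q^{(3d-3-2k)/4}\|g\|_{C^k},\qquad|E_qg|\lesssim q^{(3d-5-2s)/4+\varepsilon}\|g\|_{V^s}.$$

*Proof.* Normalize the relevant norm to $1$, and consider one term $T=T_{u,N}$ of (6.2). Multiplying $g$ by $\prod_l\eta(x_l/R)$ increases either norm by at most a constant factor. By Lemma 3.2(i), it changes $Tg$ negligibly. We may thus assume $\|g\|_{L^1}\lesssim R^d$.

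*Step 1: frequency decomposition.* Telescope the Fourier multipliers $\prod_l\eta(2\xi_l/\Lambda)$ along $\Lambda=2^t\Lambda_0$, one coordinate at a time. This gives
$$g=g_0+\sum_{\Lambda=2^t\Lambda_0,\ t\ge1}\ \sum_{i=1}^dg_{\Lambda,i}.$$
The spectrum of $g_0$ lies in $[-\Lambda_0,\Lambda_0]^d$. That of $h=g_{\Lambda,i}$ lies in $[-\Lambda,\Lambda]^d\cap\{|\xi_i|\ge\Lambda/4\}$.

For each admissible $p$, the piece $h$ is $\Lambda^{-p}$ times the convolution of $\partial_i^pg$ with a kernel of bounded $L^1$ norm. In the $C^k$ case this gives $\|h\|_\infty\lesssim\Lambda^{-k}$. In the $V^s$ case it gives
$$\|h\|_\infty+\sup_{x_{-i}}\int|\partial_ih|\,dx_i\lesssim\Lambda^{-s},\qquad\sup_{x_{-i}}\int|h|\,dx_i\lesssim\Lambda^{-s-1}.\tag{6.4}$$

For $\Lambda\le R^2$, the Fourier transforms of the pieces have $L^1$ norms bounded by a fixed power of $R$. Negligible errors on exponentials therefore remain negligible on the pieces.

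*Step 2: low frequencies.* Each index in $T$ has a component with $\nu_l\ge2\Lambda_0$. For this component, the sum in (3.2) with $\Lambda=\Lambda_0$ vanishes. Hence $Tg_0$ is negligible.

*Step 3: high frequencies, $\Lambda>R^{3/2-2\delta}$.* In the $C^k$ case, $|Th|\lesssim R^{2d-2}\Lambda^{-k}$. In the $V^s$ case, $|Th|\lesssim R^{2d-3}\Lambda^{-s}$. For $i\in u$, this follows from Lemma 3.2(i), (6.4) and $\sum_{|n|=N}n_i^{-1/2}\lesssim q^{d-3/2}$. For $i\notin u$, there are only $O(q^{d-2})$ indices.

For $k\ge d$ we have $(\frac12-2\delta)k\ge\frac{d-1}2$, and likewise for $s$. The sums over $\Lambda$ are therefore $O(R^{3(d-1)/2-k})$ and $O(R^{(3d-5)/2-s})$.

*Step 4: intermediate frequencies.* For each $l\in u$, insert $1=\eta(\nu_l^2/M)+(1-\eta(\nu_l^2/M))$ and expand. Call $l$ *small* or *large* according to the factor chosen. Suppose there are $p$ small and $r$ large coordinates, so that $p+r\le d$.

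Each small index takes at most $2M$ values. For large $q$, the large indices sum to at least $q/2$; in particular $r\ge1$. Fix the small indices and apply Lemma 6.1 to the large ones.

In the $C^k$ case, the contribution is
$$\lesssim M^pR^{3(r-1)/2}J^{(r+1)/2}\Lambda^{-k}\lesssim R^{3(d-1)/2-k}J^{(d+1)/2-k}.$$

In the $V^s$ case, suppose first that $i$ is large or $i\notin u$. Use the second bound in (6.4). Combine it with the second kernel bound if $i$ is large, and with the first if $i\notin u$. The contribution is
$$\lesssim M^pR^{3(r-1)/2}(J\log R)^r\Lambda^{-s-1}\lesssim R^{(3d-5)/2-s}(\log R)^dJ^{d-s-1}.$$
If $i$ is small, apply Lemma 3.2(i) in $x_i$ and sum $n_i^{-1/2}$ over $n_i\le2M$. Since $r\le d-1$, the contribution is
$$\lesssim M^{p-1}M^{1/2}R^{3(r-1)/2}J^{(r+1)/2}\Lambda^{-s}\lesssim R^{(3d-5)/2-s+\delta/2}J^{(d+1)/2-s}.$$

All exponents of $J$ are negative, so we may sum over dyadic $J$. Finally, choose $\delta$ small in terms of $\varepsilon$. ∎

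### 6.3 The Error on Waves

**Lemma 6.3 (Plane waves).** *Let $\delta=1/(8d)$. Uniformly for $|t|\le R^\delta$, and for $w$ in a compact subset of $\{|w|=1,\ w_1\cdots w_d\ne0\}$,*
$$E_q\big(e^{\mathrm i(2R+t)w\cdot x}\big)=(-1)^{q+d}(8\pi)^{(d-1)/2}R^{d-1}\Big(|w_1\cdots w_d|\,e^{-t^2/2}+O(R^{-1/2})\Big).$$

*Proof.* By symmetry, assume all $w_l>0$. Put $\xi=(2R+t)w$, so that $\xi_l\asymp R$. Terms of (6.2) with $u\ne\{1,\dots,d\}$ contain a factor $e^{-\xi_l^2/2}$ and are negligible.

Consider an index $n\in\mathbb N^d$ with $|n|=N$. If $2\nu_l>\xi_l+R^{2\delta}$ for some $l$, then (3.2) with $\Lambda=\xi_l$ shows that the $l$-th factor is negligible. Otherwise, the identity $4\sum_l\nu_l^2=|\xi|^2+O(R^{1+\delta})$ forces $|2\nu_l-\xi_l|\lesssim R^{2\delta}$ for all $l$.

There are $O(R^{(d-1)(1+2\delta)})$ indices of the latter kind. For them only $j=-1$ contributes to (3.2), and
$$\mathcal E_{n_l}(e^{\mathrm i\xi_lx})=(-1)^{n_l+1}e^{-(\xi_l-2\nu_l)^2/2}+O(R^{-1}).$$
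The product of the signs is $(-1)^{N+d}$. The Gaussian factors have $n_l$-derivatives $O(R^{-1})$. We may therefore replace the sum by an integral, with total error $O(R^{d-3/2})$.

By (6.3), this integral is
$$2^{d-1}\varrho^{2d-2}e^{-(|\xi|-2\varrho)^2/2}\int_{S_+^{d-1}}e^{-\varrho|\xi||\omega-w|^2}\omega_1\cdots\omega_d\,dS .$$
Since $\varrho=R+O(R^{-1})$, Laplace's method evaluates it as
$$(2\pi)^{(d-1)/2}R^{d-1}\big(w_1\cdots w_d\,e^{-t^2/2}+O(R^{-1/2})\big).$$
The signs $(-1)^{N+d}$ alternate in step with the coefficients in (6.2). Summation over $N$ thus contributes the factor $2^{d-1}(-1)^{q+d}$. ∎

**Lemma 6.4 (Spherical waves).** *There is a constant $c_d\in\mathbb C\setminus\{0\}$ such that, for $a\in C_c^\infty((0,\infty)^d)$,*
$$E_q\big(ae^{2\mathrm iR|x|}\big)=c_d(-1)^qR^{3(d-1)/2}\Big(\int a(x)\,\frac{x_1\cdots x_d}{|x|^{d+(d-1)/2}}\,d\gamma(x)+o(1)\Big).$$

*Proof.* Let $h=ae^{2\mathrm iR|x|}$. We compute $\hat h(\tau w)=\int he^{-\mathrm i\tau w\cdot x}dx$, with $|w|=1$, in polar coordinates $x=r\omega$. For $\tau\le R$, integration by parts in $r$ shows that it is negligible.

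For $\tau\ge R$, stationary phase on the sphere [16, Chapter VIII] gives
$$\int a(r\omega)e^{-\mathrm i\tau rw\cdot\omega}dS(\omega)=\tau^{-(d-1)/2}\sum_\pm e^{\mp\mathrm i\tau r}a_\pm(r,w,\tau).$$
The amplitudes have bounded $r$-derivatives, and $a_+=c\,r^{-(d-1)/2}a(rw)+O(\tau^{-1})$ with $c\ne0$. Moreover, $a_+$ decays rapidly in $\tau$ when $w$ lies outside a fixed compact subset $\mathcal K$ of the open set $S_+^{d-1}$.

Let $\delta=1/(8d)$. Integration by parts in $r$ shows that $\hat h(\tau w)=O(\tau^{-A})$ for every $A$, unless $w\in\mathcal K$ and $\tau=2R+t$ with $|t|\le R^\delta$. In that region,
$$\hat h(\tau w)=c\,(2R)^{-(d-1)/2}\Big(\int a(rw)r^{(d-1)/2}e^{-\mathrm itr}dr+O(R^{\delta-1})\Big).$$

Insert this and Lemma 6.3 into $E_qh=(2\pi)^{-d}\int\hat h(\xi)E_q(e^{\mathrm i\xi\cdot x})\,d\xi$. The volume element contributes $(2R)^{d-1}$. The normalized errors total $O(R^{\delta-1/2})$. Finally, the $t$-integral is $\int e^{-\mathrm itr-t^2/2}dt=\sqrt{2\pi}\,e^{-r^2/2}$. ∎

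### 6.4 Main Results

**Theorem 6.5 (Smoothness threshold).** *Let $d\ge2$ and $k\ge0$. For all large $q$,*
$$\sup_{\|g\|_{C^k}\le1}|E_qg|\gtrsim q^{(3d-3-2k)/4},$$
*and the reverse inequality holds if $k\ge d$. The Gauss–Hermite sparse grid with linear growth converges for every compactly supported $g\in C^k$ if and only if $k\ge3(d-1)/2$.*

*Proof.* Fix a nonzero $a\ge0$ in Lemma 6.4. The test function has $C^k$ norm $O(R^k)$, so its real or imaginary part gives the lower bound. The upper bound is Proposition 6.2.

The test functions have a common compact support. For $k<3(d-1)/2$, the uniform boundedness principle therefore yields a compactly supported $g\in C^k$ with $E_qg$ unbounded.

An integer $k\ge3(d-1)/2$ satisfies $k\ge d$. The functionals $E_q$ are then uniformly bounded on $C^k$. They tend to zero on $C_c^\infty$, which is dense among the compactly supported $C^k$ functions. ∎

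**Theorem 6.6 (Activation threshold).** *Let $d,s\ge2$.*

*(i) If $s\ge d$, then for every $s$-flow $\Phi$ on $\mathbb R^d$, every $f\in C^{s+1}$ and every $\varepsilon>0$,*
$$|E_q(f\circ\Phi)|\le C_{\Phi,\varepsilon}\|f\|_{C^{s+1}}\,q^{(3d-5-2s)/4+\varepsilon}.$$

*(ii) There are an $s$-flow $\Phi$ with $\Phi_*\gamma=\gamma$ and a function $f\in C_c^\infty$ such that*
$$\limsup_{q\to\infty}q^{-(3d-5-2s)/4}|E_q(f\circ\Phi)|>0 .$$

*Consequently, $E_q(f\circ\Phi)\to0$ for all $s$-flows $\Phi$ and all $f\in C^{s+1}$ if and only if $s>(3d-5)/2$.*

*Proof.* For (i), apply the first bound of Proposition 6.2 to $f$ with $k=s+1$. Apply the second bound to the approximants of $f\circ\Phi-f$ from Proposition 4.1.

For (ii), take $P_b=b^2-|x|^2$ with $1<b<2$, and $Y=(-x_2,x_1,0,\dots,0)$. The field $(P_b)_+^sY$ is a compactly supported network. Its flow $\Phi_b$ rotates each sphere about the origin, so it preserves $\gamma$.

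Choose a smooth $f\ge0$ with compact support in $(0,\infty)^d\cap\{x_1>x_2\}$ that is not identically zero on any sphere $|x|=b\in[1,2]$. By (4.1),
$$f\circ\Phi_b-f=\Gamma(x,b)(b-|x|)_+^s,\qquad\Gamma(x,|x|)=(2|x|)^s\,Y\cdot\nabla f(x),$$
where $\Gamma$ is supported in a fixed annulus.

We apply Lemma 4.2 with $\psi=|x|$, $\lambda_q=2R$ and $\mu_q=R^{-3(d-1)/2}E_q$. Condition (a) is Proposition 6.2 with $k=d$. For (b), use Lemma 6.4. Since $Y$ generates rotations, every radial weight $F$ satisfies
$$\int F\,(Y\cdot\nabla f)\,x_1\cdots x_d\,dx=-\int F\,f\,(x_1^2-x_2^2)\,x_3\cdots x_d\,dx .$$
Thus (b) holds with $c(b)$ equal to a positive continuous function of $b$ times
$$\int_{|x|=b}f\,(x_1^2-x_2^2)\,x_3\cdots x_d\,dS>0 .$$
As $E_qf$ is negligible by Proposition 6.2, part (ii) follows.

For the last assertion, note that an integer $s\ge2$ with $s>(3d-5)/2$ satisfies $s\ge d$. ∎

For the target $\mu=\gamma$, the flow in (ii) is an exact transport. It has the same likelihood as the identity on every sample. No bound on the learning error can therefore exclude this failure.

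### 6.5 A Single Neuron

If $a\perp w$, the one-neuron field $a(w\cdot x-b)_+^s$ has the time-one map $x+a(w\cdot x-b)_+^s$. The following examples therefore arise with a *linear* quantity of interest. Here $s=1$ is allowed.

**Theorem 6.7 (Divergence on one neuron).**

*(i) Let $s\ge1$, and let $w$ be a unit vector with no zero coordinate. For all $b\in\mathbb R$ outside a meagre set,*
$$\limsup_{q\to\infty}q^{-(d-2-s)/2}\big|E_q\big((w\cdot x-b)_+^s\big)\big|>0 .$$

*(ii) If $d$ is even, then $\limsup_qq^{-(d-3)/2}|E_q((x_1+\dots+x_d)_+)|>0$. In every dimension $d\ge4$, the sequence $\mathcal S_q((x_1+x_2+x_3+x_4)_+)$ is unbounded.*

*Proof.* (i) Let $\Theta(b)=\phi(b)e^{2\mathrm iRb}$ with a nonzero $\phi\ge0$ in $C_c^\infty(\mathbb R)$. Fourier inversion and Lemma 6.3 give
$$|E_q(\Theta(w\cdot x))|\sim c_wR^{d-1}\int\phi\,d\gamma,\qquad c_w>0.$$
On the other hand,
$$s!\,\Theta(y)=\int\Theta^{(s+1)}(b)(y-b)_+^s\,db,\qquad\|\Theta^{(s+1)}\|_{L^1}\sim(2R)^{s+1}\|\phi\|_{L^1}.$$
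Fix a bounded interval $B$. For all large $q$, any given subinterval of $B$ thus contains a point $b$ where the error exceeds $c_BR^{d-2-s}$, with $c_B>0$ independent of the subinterval. Conclude as in Lemma 4.2.

(ii) Linear functions are integrated exactly, so it suffices to treat $g=|x_1+\dots+x_d|$. For large $L$ put
$$z=-e^{-1/L},\qquad D(t)=(1-z)\sum_{n\ge1}z^nG_n(\cos tx)\in\mathbb R .$$
From (6.1) and $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$ we obtain
$$(1-z)\sum_{q\ge d}z^qE_qg=-\frac2\pi\int_0^\infty\Big(D(t)^d-\big(ze^{-t^2/2}\big)^d\Big)\frac{dt}{t^2}.\tag{6.5}$$
The Gauss error formula gives $|\mathcal E_n(\cos tx)|\le t^{2n}n!/(2n)!$. Hence the range $t\le1$ contributes $O(1)$. The second term on $t\ge1$ also contributes $O(1)$, while $D^d\ge0$ because $d$ is even.

Let $\phi$ be a smooth probability density supported in $[1,2]$, and let $T=C_0\sqrt L$. Then
$$\int\phi(t)D(Tt)\,dt=(1-z)\sum_nz^nG_n(\beta(Tx)),\qquad\beta(y)=\int\phi(t)\cos ty\,dt .$$
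For odd $n$, the node $0$ has weight $(n-1)!!/n!!\asymp n^{-1/2}$. These nodes contribute at most $-c\sqrt L$, with $c>0$.

By Sturm comparison in (A.1), consecutive nodes are at least $\pi/\nu$ apart. Since $|\beta(y)|\lesssim y^{-2}$, the nonzero nodes contribute
$$O\Big(\sum_ne^{-n/L}n^{1/2}T^{-2}\Big)=O(\sqrt L/C_0^2).$$
Fix $C_0$ large. Jensen's inequality gives $\int_T^{2T}D^dt^{-2}dt\gtrsim L^{(d-1)/2}$.

Thus (6.5) has modulus $\gtrsim L^{(d-1)/2}$. This is impossible if $E_qg=o(q^{(d-3)/2})$. Finally, on functions of the first four variables, $\mathcal S_q$ reduces to the four-dimensional rule of level $q-d+4$. ∎

**Remark 6.8 (Geometric growth restores convergence).** Let $Q_n=G_{2^n-1}$, and let $g$ be Lipschitz with compact support. Lemma 3.2(i) and the counting argument of Lemma 3.1 give the error $O(2^{-q/(2d)})$ in every dimension. The failure is therefore caused by the linear growth rule.

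## 7 Numerical Illustration

Take $d=3$ and $g=|x_1+x_2+x_3|$, so that $Ig=\sqrt{6/\pi}\approx1.38$. The Gauss–Hermite rules with at most five nodes give the following values.

| $q$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\mathcal S_qg$ | $0$ | $3$ | $-1.27$ | $5.16$ | $-3.04$ |

The error alternates in sign, as Lemma 6.3 suggests. This is an illustration only, since Theorem 6.7 does not decide the particular value $b=0$ in dimension three.

## 8 Discussion and Outlook

The activation order plays different roles in the two regimes. On the cube, every $s\ge2$ gives convergence, and the worst-case exponent for a fixed network is $(s+1)/d$. For Gauss–Hermite grids with linear growth, convergence for all flows requires $s>(3d-5)/2$. A Gaussian analogue of the consistency theorem of [5] must therefore change the growth rule, or impose conditions beyond a fixed order of isotropic smoothness.

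Our results are asymptotic in the level and do not contradict the low-level experiments of [1]. We also do not claim that training selects the flows in our examples.

Several questions remain. In the Gaussian regime we prove only lower bounds for $k<d$ and $s<d$, and the factor $q^\varepsilon$ in Theorem 6.6 may be removable. Our exceptional parameter sets are meagre, and we do not know whether they have measure zero. Randomly drawn networks on the cube may converge faster than the worst case.

## References

[1] O. G. Ernst, H. Gottschalk, T. Kowalewitz, P. Krüger, *Learning to integrate*, arXiv:2506.11801.

[2] I. Klebanov, T. J. Sullivan, *Transporting higher-order quadrature rules: quasi-Monte Carlo points and sparse grids for mixture distributions*, arXiv:2308.10081.

[3] S. Liu, *Transport quasi-Monte Carlo*, arXiv:2412.16416.

[4] Y. Marzouk, Z. Ren, S. Wang, J. Zech, *Distribution learning via neural differential equations: a nonparametric statistical perspective*, J. Mach. Learn. Res. 25 (2024).

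[5] H. Gottschalk, E. Partow, T. J. Riedlinger, *Consistency of learned sparse grid quadrature rules using NeuralODEs*, arXiv:2507.01533.

[6] F. Heiss, V. Winschel, *Likelihood approximation by numerical integration on sparse grids*, J. Econometrics 144 (2008).

[7] M. A. Pinsky, *Pointwise Fourier inversion and related eigenfunction expansions*, Comm. Pure Appl. Math. 47 (1994).

[8] Y. Kazashi, Y. Suzuki, T. Goda, *Sub-optimality of Gauss–Hermite quadrature and optimality of the trapezoidal rule for functions with finite smoothness*, arXiv:2202.11420.

[9] Y. Kazashi, Y. Suzuki, T. Goda, *Optimality of quasi-Monte Carlo methods and suboptimality of the sparse-grid Gauss–Hermite rule in Gaussian Sobolev spaces*, arXiv:2509.18712.

[10] G. Pólya, *Über die Konvergenz von Quadraturverfahren*, Math. Z. 37 (1933).

[11] A. R. Curtis, P. Rabinowitz, *On the Gaussian integration of Chebyshev polynomials*, Math. Comp. 26 (1972).

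[12] S. Xiang, F. Bornemann, *On the convergence rates of Gauss and Clenshaw–Curtis quadrature for functions of limited regularity*, arXiv:1203.2445.

[13] B. Li, S. Tang, H. Yu, *PowerNet: efficient representations of polynomials and smooth functions by deep neural networks with rectified power units*, J. Math. Study 53 (2020).

[14] J. Waldvogel, *Fast construction of the Fejér and Clenshaw–Curtis quadrature rules*, BIT 46 (2006).

[15] G. Savaré, *On the regularity of the positive part of functions*, Nonlinear Anal. 27 (1996).

[16] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[17] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.

[18] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

## Appendix A Aliasing of Gauss–Hermite Rules

*Proof of Lemma 3.2.* It suffices to consider large $n$. The Gauss error formula gives $G_n(x^{2p})\le I(x^{2p})$ for all $p$. Hence $G_n(e^{x^2/4})\le\sqrt2$. With $X=\log n$, the nodes outside $[-X,X]$ thus have total weight smaller than every power of $1/n$.

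*Step 1: a phase function.* We use the Liouville–Green method [17]. The function $u=\mathrm{He}_n(x)e^{-x^2/4}$ solves
$$u''+(\nu^2-x^2/4)u=0 .\tag{A.1}$$
The weight of $G_n$ at a zero $x_k$ of $u$ is $n!\,e^{-x_k^2/2}/u'(x_k)^2$.

If $\alpha'=\nu a>0$, the functions $(\alpha')^{-1/2}e^{\pm\mathrm i\alpha}$ solve
$$y''+\big(\nu^2a^2-a^{1/2}(a^{-1/2})''\big)y=0.$$
The equation
$$a^2-\nu^{-2}a^{1/2}(a^{-1/2})''=1-\nu^{-2}x^2/4$$
has a formal solution $a=1+\sum_{p\ge1}\nu^{-2p}a_p(x)$, whose coefficients are recursively determined even polynomials. Truncate it at a high order and set $\alpha(0)=0$. On $|x|\le3X$ we then have $a=1+o(1)$, and the two potentials differ by $O(n^{-A'})$. Here and below, $A'$ can be made as large as we wish.

The function $y=(\alpha')^{-1/2}\cos(\alpha-n\pi/2)$ has the same parity as $u$. Choose a multiple of $u$ with the same initial data as $y$ at $0$. By variation of constants, it differs from $y$ by $O(n^{-A'})$ in $C^1([-3X,3X])$.

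The nodes in $[-2X,2X]$ therefore correspond, within $O(n^{-A'})$, to the solutions $\tilde x_k$ of $\alpha(\tilde x_k)\in\pi(\mathbb Z+\frac{n+1}2)$. Their weights are
$$c_n\,\frac{\pi\varphi(\tilde x_k)}{\alpha'(\tilde x_k)}\big(1+O(n^{-A'})\big),\tag{A.2}$$
where $\varphi$ is the Gaussian density and $c_n>0$ does not depend on $k$.

*Step 2: Poisson summation.* Apply Poisson's formula in the variable $\alpha$. For $|\xi|\le n$, after renaming $A'$,
$$G_n(e^{\mathrm i\xi x})=c_n\sum_{j\in\mathbb Z}(-1)^{j(n+1)}\int\eta(x/X)e^{\mathrm i\xi x+2\mathrm ij\alpha(x)}d\gamma(x)+O\big((1+c_n)n^{-A'}\big).$$
If $j\ne0$ and $|j|\nu\ge|\xi|$, the derivative of the phase has modulus at least $|j|\nu/2$. Its higher derivatives are $O(|j|\nu)$. The integral is then $O((|j|\nu)^{-A'})$.

Taking $\xi=0$ shows that $c_n=1+O(n^{-A'})$. With (A.2), all weights are $O(n^{-1/2})$. By the Chebyshev–Markov–Stieltjes inequalities [18, Section 3.41], the distribution functions of $G_n$ and $\gamma$ differ by at most the largest weight. Integration by parts completes the proof of (i).

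*Step 3: expansion of the phase.* The term $j=0$ gives $I(e^{\mathrm i\xi x})$, up to $O(n^{-A'})$. By Step 2, we may multiply the other terms by $\eta(j\nu/\Lambda)$. The remaining indices satisfy $|j|/\nu\le2n^{-\delta}$.

Moreover, $2j(\alpha(x)-\nu x)$ equals $j/\nu$ times a fixed polynomial in $(x,\nu^{-2})$. On $|x|\le2X$, replace $e^{2\mathrm ij(\alpha-\nu x)}$ by a Taylor polynomial of sufficiently high degree. Removing the cut-off $\eta(x/X)$ gives (3.2). ∎

## Appendix B The Kernel Bound

For $\lambda\in\mathbb R^r$, put
$$W(\lambda)=\min_i\prod_{l\ne i}\langle\lambda_l\rangle^{-1/2}.$$
For a smooth function $b$ on $(0,1]$, put $\|b\|_*=\max_{p\le d}\sup_t t^p|b^{(p)}(t)|$.

**Lemma B.1 (Oscillatory integrals over an orthant).** *For $1\le r\le d$,*
$$\Big|\int_{S_+^{r-1}}e^{\mathrm i\lambda\cdot\omega}\prod_lb_l(\omega_l)\,dS\Big|\lesssim W(\lambda)\prod_l\|b_l\|_* .$$

*Proof.* Normalize $\|b_l\|_*=1$ and use induction on $r$. The cases $r=1$ and $|\lambda|\le16$ are trivial. Let $h=|\lambda|^{-1/2}$, and split each $b_l$ using $1=\eta(\omega_l/h)+(1-\eta(\omega_l/h))$.

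First consider the term in which the second factor is chosen for every $l$. Its amplitude extends by zero to a smooth function on the sphere, with derivatives of order $p\le d$ bounded by $O(h^{-p})$. Decompose it smoothly into dyadic zones at distance about $2^th$ from $\pm\lambda/|\lambda|$, together with two caps of radius about $h$.

The $t$-th zone has area $O((2^th)^{r-1})$, and each integration by parts gains a factor $2^{-t}$ there. After $r$ integrations by parts, the total is $O(h^{r-1})=O(W(\lambda))$.

Every other term is supported in $\{\omega_i\le2h\}$ for some $i$. Fix $\omega_i$ and apply the induction hypothesis on the remaining sphere, whose radius lies in $[1/2,1]$. This gives $O(hW(\lambda_{-i}))$. Finally,
$$\frac{W(\lambda_{-i})}{W(\lambda)}=\max\Big(\langle\lambda_i\rangle,\ \min_{l\ne i}\langle\lambda_l\rangle\Big)^{1/2}\lesssim h^{-1}.\qquad∎$$

*Proof of Lemma 6.1.* All contributing indices satisfy $M\le\nu_l^2\le q+1/2$. For large $q$, this gives $n_l\ge R$ and $\Lambda\le n_l^{1-\delta/4}$. We may therefore insert (3.2) in every factor.

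This yields the asserted representation with $K=\sum_jK_j$, where $j\in(\mathbb Z\setminus\{0\})^r$ and
$$K_j(x)=\prod_l\varphi(x_l)\sum_{|n|=N}\ \prod_l(-1)^{j_l(n_l+1)}a_l(\nu_l)e^{2\mathrm ij_lx_l\nu_l},$$
$$a_l(\nu)=\big(1-\eta(\nu^2/M)\big)\,\eta(j_l\nu/\Lambda)\,P(x_l,j_l/\nu,\nu^{-2}).$$
On the support of $a_l$ we have $\sqrt M\le\nu\le2\Lambda/|j_l|$. Consequently,
$$|j_l|\le R,\qquad|j_l|/\nu\le2R^{-\delta},\qquad|\nu^pa_l^{(p)}(\nu)|\lesssim\langle x\rangle^C .$$

Drop the signs and regard the summand as a function of real $n_1,\dots,n_{r-1}$, with $n_r=N-n_1-\dots-n_{r-1}$. It is smooth and compactly supported. Each differentiation costs at most $O(\langle x\rangle R^{-\delta})$.

In Poisson's formula, the signs only shift the frequencies within $\pi\mathbb Z^{r-1}$. All nonzero frequencies together contribute $O(R^{-A'}\langle x\rangle^{C'})$, with $A'$ arbitrary. The zero frequency, if present, is an integral of the form (6.3).

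Apply Lemma B.1 to this integral, with $\lambda=2\varrho\,j\odot x$ and $b_l(t)=t\,a_l(\varrho t)$. The support of $a_l$ gives $\|b_l\|_*\lesssim\langle x\rangle^C\min(1,J/|j_l|)$. Hence
$$|K_j(x)|\lesssim e^{-|x|^2/4}\Big(R^{2r-2}\,W(R\,j\odot x)\prod_l\min\Big(1,\frac J{|j_l|}\Big)+R^{-A'}\Big).\tag{B.1}$$
The last term remains negligible after summation over $j$.

For the $L^1$ bound with $r\ge2$, put $\kappa=(r-1)/(2r)$. Then
$$W(\lambda)\le\prod_l|\lambda_l|^{-\kappa},\qquad\sum_{j\ge1}\min(1,J/j)\,j^{-\kappa}\lesssim J^{1-\kappa}.$$
Integrating (B.1) gives $R^{3(r-1)/2}J^{(r+1)/2}$. For $r=1$ we have $\nu\asymp R$, so only $|j|\lesssim J$ occurs and the same bound holds.

For the second bound, use
$$W(R\,j\odot x)\le\prod_{l\ne i}|Rx_l|^{-1/2},\qquad\sum_{1\le j\le R}\min(1,J/j)\lesssim J\log R .$$
Taking the supremum of (B.1) over $x_i$ and integrating over $x_{-i}$ gives $R^{3(r-1)/2}(J\log R)^r$. ∎
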